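\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ddt}{\tfrac{\rm d}{{\rm d}t}}

\begin{document}

\title{A Short Proof of Integral Consensus under Constant Matched and Unmatched Disturbances: Double Integrators on Rooted Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Romero and Navarro-Alarcon introduced two integral controllers for double integrators that communicate over a fixed directed graph with a spanning tree. One treats constant matched disturbances and the other constant unmatched ones. We give a short, self-contained proof that the consensus errors vanish exponentially, under explicit gain conditions that include every tuning chosen in their proofs. For each controller, the argument reduces to reading off signs in one scalar identity. We then verify their Lyapunov functions by completing squares, after two corrections: a constant in one gain bound is doubled, and one weight is divided by a gain. Examples show that the uncorrected functions can increase.
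\end{abstract}

\begin{IEEEkeywords}
Consensus, directed graphs, integral action, disturbance rejection, positive-real functions.
\end{IEEEkeywords}

\section{Introduction}

Vehicle fleets, power networks and many other distributed systems must agree on a common state using only local information. How hard this is depends on the Laplacian matrix of the communication graph. Two-way links give a symmetric Laplacian, which can itself serve as an energy. One-way links destroy this symmetry, although single integrators still reach agreement if the graph has a spanning tree \cite{RB}. For such graphs, Panteley, Lor\'ia and Sukumar \cite{PLS} built strict Lyapunov functions from a matrix equation involving the Laplacian.

Constant disturbances call for integral action. For damped double integrators on undirected graphs, Andreasson \emph{et al.} \cite{ADSJ} found the exact range of stabilizing gains of a distributed PI law. Romero and Navarro-Alarcon \cite{RN} considered directed graphs with a spanning tree. Their Proposition~1 gives consensus when the disturbance is matched, that is, when it enters with the control. Their Proposition~2 gives synchronization when it is unmatched. Their proofs start from the matrix equation of \cite{PLS}, arrange the derivative of a quadratic function as a block matrix, and use Schur complements and, in the second case, Barbalat's lemma. We know of no other proof of these results.

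A different tradition studies linear networks one Laplacian eigenvalue at a time \cite{PT,FM,HTI}. For second-order agents, both the real and imaginary parts of the eigenvalues matter \cite{YCC}. With velocity damping and no integral action, the admissible eigenvalues fill the inside of a parabola; see \cite{PC}, which is the closest precedent for our first gain condition. For the controllers of \cite{RN}, this method leads to cubics with complex coefficients, for which a stability test is cumbersome.

In this paper we use that classical reduction but avoid the test. We solve each cubic for the Laplacian eigenvalue, or for its reciprocal, and split the result into partial fractions. The integral action then appears as a single term, $s/(s+\gamma_3)$ or $s/(s^2+\omega^2)$. These are textbook positive-real functions \cite{AV}, and in both cases the term has a favorable sign and can be dropped. The controllers and Lyapunov functions are due to \cite{RN}. Our contributions, for constant disturbances and a fixed graph with a spanning tree, are these:
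\begin{itemize}
\item A one-paragraph proof of exponential convergence for each controller. It needs no Lyapunov function, Schur complement or Barbalat argument.
\item Gain conditions that depend on the graph only through its spectrum, and that cover all the tunings in the proofs of \cite{RN}.
\item A direct verification of the Lyapunov functions of \cite{RN}, with the two corrections stated in Remarks~\ref{rem1} and~\ref{rem2}.
\end{itemize}

Section~II sets up the problem, Section~III proves the results, Section~IV gives examples, and Section~V concludes.

\paragraph*{Notation} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\one$ is the vector of ones, $\jmath=\sqrt{-1}$, and $\xi^*$ is the conjugate transpose of $\xi$.

\section{Problem Formulation}

There are $N\ge2$ agents. The constant weight $a_{ij}\ge0$ is positive when agent $j$ transmits to agent $i$, and $a_{ii}=0$. The Laplacian $L=[\ell_{ij}]$ is given by
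\[
(L\xi)_i=\sum_{j}a_{ij}(\xi_i-\xi_j).
\]
The following is assumed throughout.

\begin{assumption}
The graph has a directed spanning tree: some agent, the root, reaches every other agent along a directed path.
\end{assumption}

The next two lemmas are essentially known \cite{RB,PLS}. We prove them, so that the only outside tools are Gershgorin's disc theorem and two facts about a real matrix $A$ whose eigenvalues have negative real parts: the solutions of $\dot z=Az$ decay exponentially, and $PA+A^\top P=-I$ has a unique solution, which is symmetric and positive definite.

\begin{lemma}\label{lem1}
Zero is an algebraically simple eigenvalue of $L$, and all other eigenvalues have positive real part.
\end{lemma}

\begin{proof}
Each Gershgorin disc $|\lambda-\ell_{ii}|\le\ell_{ii}$ lies in $\{\re\lambda>0\}\cup\{0\}$. Suppose $L\xi=c\one$ with $\xi$ real. A largest entry of $\xi$ gives $c\ge0$ and a smallest gives $c\le0$, so $c=0$. Hence, if $\xi$ is maximal at an agent, it is maximal at all agents transmitting to it, and so at the root. Likewise it is minimal at the root, so it is constant. Thus $\one$ spans the kernel of $L$ and is not in its range.
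\end{proof}

Consequently there is a real vector $v_\ell$ with $v_\ell^\top L=0$ and $v_\ell^\top\one=1$. The subspace $\E=\{\xi:v_\ell^\top\xi=0\}$ is invariant under $L$, and the spectrum of $L$ on $\E$ is the set $\Lambda$ of nonzero eigenvalues. Vectors of $\E$ are allowed to be complex when we discuss eigenvectors. Put
\[
\kappa_0=\max_{\lambda\in\Lambda}\frac{(\im\lambda)^2}{\re\lambda}
\;\le\;
\kappa=\max_{\lambda\in\Lambda}\frac{|\lambda|^2}{\re\lambda}.
\]

The second lemma is used only to express the tunings and Lyapunov functions of \cite{RN}, and to compare those tunings with ours.

\begin{lemma}\label{lem2}
Fix $\alpha>0$. The equation
\[
PL+L^\top P=I-\alpha(P\one v_\ell^\top+v_\ell\one^\top P)
\]
has a unique solution, and $P=P^\top>0$. If $\lambda_P\ge\|P\|$ and $\lambda_L\ge\|L\|$, then for all $\xi\in\E$ and $g,q>0$,
\begin{gather}
2\re(\xi^*PL\xi)=\|\xi\|^2,\label{eq:P}\\
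\lambda_P/q+\tfrac12gq\lambda_L^2\ge\sqrt{g\kappa}.\label{eq:amgm}
\end{gather}
\end{lemma}

\begin{proof}
The matrix $M=L+\alpha\one v_\ell^\top$ acts as $\alpha$ on $\one$ and as $L$ on $\E$, so its eigenvalues have positive real parts. The equation reads $PM+M^\top P=I$, which gives $P$ and \eqref{eq:P}. On an eigenvector for $\lambda\in\Lambda$, \eqref{eq:P} yields $2\lambda_P\re\lambda\ge1$. Hence $\kappa\le2\lambda_P\lambda_L^2$, and \eqref{eq:amgm} follows from the arithmetic--geometric mean inequality.
\end{proof}

\paragraph*{Problem statement} Following \cite{PL,RN}, we split each vector $z$ of agent states into its mean field $v_\ell^\top z$ and its consensus error $\Pi z\in\E$, where $\Pi=I-\one v_\ell^\top$. For each controller we must show that the errors tend to zero, and then describe the mean field. Since $\Pi L=L\Pi$, the errors obey the same linear equations as the states, restricted to $\E^3$. It therefore suffices to exclude eigenvalues $s$ with $\re s\ge0$ on that subspace.

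\section{Main Result}

\subsection*{Matched Disturbances}

For a constant vector $d$ and positive gains $\gamma_1,\dots,\gamma_4$, the plant and the controller of \cite{RN} are
\begin{equation}\label{eq:sys1}
\begin{aligned}
\dot x&=y,& u&=-\gamma_1Lx-\gamma_2y-\gamma_3\hat\delta,\\
\dot y&=u+d,\quad& \dot{\hat\delta}&=\gamma_1Lx+\gamma_4y.
\end{aligned}
\end{equation}
Let $\tilde\delta=\hat\delta-d/\gamma_3$. The errors $e=(e_x,e_y,e_d)=(\Pi x,\Pi y,\Pi\tilde\delta)$ satisfy
\begin{equation}\label{eq:err1}
\begin{aligned}
\dot e_x&=e_y,\\
\dot e_y&=-\gamma_1Le_x-\gamma_2e_y-\gamma_3e_d,\\
\dot e_d&=\gamma_1Le_x+\gamma_4e_y.
\end{aligned}
\end{equation}
Given $\mu,b>0$, write $q=2\mu+b$. The tuning chosen in \cite{RN} is the case $\theta=\frac12$ of
\begin{align}
\gamma_4&=\gamma_2+\gamma_3(1+q/b),\label{eq:t1}\\
\gamma_2&>\gamma_3(1+b/q)+\lambda_P/q+\theta\gamma_1q\lambda_L^2,\label{eq:t2}\\
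b&\ge\gamma_3\lambda_P^2/\gamma_1.\label{eq:t3}
\end{align}
For any $\theta,\gamma_1,\gamma_3,\mu$, these can be met by choosing $b$, $\gamma_2$ and $\gamma_4$ in turn. The function $\mathcal H_s+\mathcal H_d$ of \cite{RN}, with the values $\rho=\gamma_2$ and $\epsilon=1$ used there, is
\[
\mathcal H=\tfrac{\gamma_2}2e_x^\top Pe_x+e_x^\top Pe_y+\tfrac q2\|e_y\|^2+\tfrac b2\|e_y+e_d\|^2.
\]

\begin{proposition}\label{pro1}
Consider the closed loop \eqref{eq:sys1}.

(i) The errors tend to zero exponentially, for every $d$ and every initial state, if
\begin{equation}\label{eq:c1}
\gamma_2>\gamma_3+\sqrt{\gamma_1\kappa_0},\qquad\gamma_4\ge\gamma_2-\gamma_3.
\end{equation}
This is the case whenever \eqref{eq:t1} and \eqref{eq:t2} hold with $\theta\ge\frac12$.

(ii) If \eqref{eq:t1}--\eqref{eq:t3} hold with $\theta=1$, then $\mathcal H$ is positive definite and $\dot{\mathcal H}$ is negative definite on $\E^3$.
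\end{proposition}

\begin{proof}
(i) Put $\beta=\gamma_2-\gamma_3>0$ and $c=\gamma_4-\beta\ge0$. Suppose \eqref{eq:err1} has an eigenvalue $s=\sigma+\jmath\tau$ with $\sigma\ge0$ and eigenvector $(\xi,\eta,\zeta)\in\E^3$. The first equation gives $\eta=s\xi$, and the sum of the other two gives $(s+\gamma_3)(\eta+\zeta)=c\eta$. In particular $\xi\ne0$. The second equation, $-\gamma_1L\xi=(s+\beta)\eta+\gamma_3(\eta+\zeta)$, now shows that $L\xi=\lambda\xi$, where $\lambda\in\Lambda$ and
\begin{equation}\label{eq:key1}
\boxed{-\gamma_1\lambda=s^2+\beta s+c\gamma_3\,\frac{s}{s+\gamma_3}.}
\end{equation}
The last fraction equals $(|s|^2+\gamma_3s)/|s+\gamma_3|^2$. Its real part is nonnegative, and its imaginary part has the sign of $\tau$. As $s^2=\sigma^2-\tau^2+2\jmath\sigma\tau$, the real and imaginary parts of \eqref{eq:key1} give
\[
\gamma_1\re\lambda\le\tau^2,\qquad\gamma_1|\im\lambda|\ge\beta|\tau|.
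\]
Hence $\beta^2\le\gamma_1(\im\lambda)^2/\re\lambda\le\gamma_1\kappa_0$, contrary to \eqref{eq:c1}.

For the last assertion, \eqref{eq:t1} gives $\gamma_4>\gamma_2$, while \eqref{eq:t2} and \eqref{eq:amgm} give $\beta>\sqrt{\gamma_1\kappa}\ge\sqrt{\gamma_1\kappa_0}$.

(ii) By \eqref{eq:P} and \eqref{eq:t1},
\begin{align*}
&\ddt\big(\tfrac{\gamma_2}2e_x^\top Pe_x+e_x^\top Pe_y\big)\\
&\qquad=e_y^\top Pe_y-\tfrac{\gamma_1}2\|e_x\|^2-\gamma_3e_x^\top Pe_d,\\
&\ddt\tfrac q2\|e_y\|^2=-qe_y^\top(\gamma_1Le_x+\gamma_2e_y+\gamma_3e_d),\\
&\ddt\tfrac b2\|e_y+e_d\|^2=\gamma_3(e_y+e_d)^\top\big((q+b)e_y-be_d\big).
\end{align*}
The terms in $e_y^\top e_d$ cancel in the sum. Completing two squares and using \eqref{eq:t3}, we get
\begin{align*}
-\dot{\mathcal H}\ge{}&\gamma_1\big\|\tfrac12e_x+qL^\top e_y\big\|^2
+\gamma_1\big\|\tfrac12e_x+\tfrac{\gamma_3}{\gamma_1}Pe_d\big\|^2\\
&+\big(q\gamma_2-(q+b)\gamma_3-\lambda_P-\gamma_1q^2\lambda_L^2\big)\|e_y\|^2.
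\end{align*}
The last coefficient is positive by \eqref{eq:t2}, so the right side vanishes only at $e=0$. By (i), $\mathcal H(e(0))=-\int_0^\infty\dot{\mathcal H}\,{\rm d}t$, which is positive for $e(0)\ne0$.
\end{proof}

The mean field $(x_m,y_m,\delta_m)=(v_\ell^\top x,v_\ell^\top y,v_\ell^\top\tilde\delta)$ determines the final state.

\begin{corollary}\label{cor1}
Under \eqref{eq:c1}, every agent satisfies
\[
x_i\to x_m(0)-\frac{\delta_m(0)}{\gamma_4},\qquad y_i\to0,\qquad\hat\delta_i\to\frac{d_i}{\gamma_3},
\]
with exponential convergence.
\end{corollary}

\begin{proof}
We have $\dot x_m=y_m$, $\dot y_m=-\gamma_2y_m-\gamma_3\delta_m$ and $\dot\delta_m=\gamma_4y_m$. The last two equations have the stable characteristic polynomial $s^2+\gamma_2s+\gamma_3\gamma_4$, and $\gamma_4x_m-\delta_m$ is constant. Proposition~\ref{pro1}(i) transfers the resulting limits to each agent.
\end{proof}

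\subsection*{Unmatched Disturbances}

Now the constant disturbance acts on the first equation. With positive gains $k_x,k_d,k_s,\alpha_1,\nu$ and $\tilde y=y-k_s\hat\delta$, the plant and the controller of \cite{RN} are
\begin{equation}\label{eq:sys2}
\begin{gathered}
\dot x=y+d,\qquad\dot y=u,\qquad\dot{\hat\delta}=-\alpha_1x-\nu\tilde y,\\
u=-k_xLx-k_d\tilde y-k_s(\alpha_1x+\nu\tilde y).
\end{gathered}
\end{equation}
Let $\tilde\delta=k_s\hat\delta+d$. The errors $e=(e_x,e_y,e_d)=(\Pi x,\Pi\tilde y,\Pi\tilde\delta)$ satisfy
\begin{equation}\label{eq:err2}
\begin{aligned}
\dot e_x&=e_y+e_d,\\
\dot e_y&=-k_xLe_x-k_de_y,\\
\dot e_d&=-k_s(\alpha_1e_x+\nu e_y).
\end{aligned}
\end{equation}
The tuning chosen in \cite{RN} is, for some $\alpha_2>0$,
\begin{equation}\label{eq:t4}
\alpha_1=k_d,\quad\nu=1,\quad k_d>\lambda_P/\alpha_2+\tfrac12k_x\alpha_2\lambda_L^2.
\end{equation}
For this tuning define
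\[
\mathcal W=\tfrac{k_d}2e_x^\top Pe_x+e_x^\top Pe_y+\tfrac{\alpha_2}2\|e_y\|^2+\tfrac1{2k_s}e_d^\top Pe_d.
\]

\begin{proposition}\label{pro2}
Consider the closed loop \eqref{eq:sys2}, with any $k_s>0$.

(i) The errors tend to zero exponentially, for every $d$ and every initial state, if
\begin{equation}\label{eq:c2}
\nu=\alpha_1/k_d,\qquad k_d>\sqrt{k_x\kappa}.
\end{equation}
This is the case whenever \eqref{eq:t4} holds.

(ii) Under \eqref{eq:t4}, $\mathcal W$ is positive definite on $\E^3$, and $\dot{\mathcal W}\le-h(\|e_x\|^2+\|e_y\|^2)$ for some $h>0$.
\end{proposition}

\begin{proof}
(i) Put $\omega=\sqrt{k_s\alpha_1}$. Suppose \eqref{eq:err2} has an eigenvalue $s$ with $\re s\ge0$ and eigenvector $(\xi,\eta,\zeta)\in\E^3$. The first two equations give $\zeta=s\xi-\eta$ and $(s+k_d)\eta=-k_xL\xi$, so $\xi\ne0$. The third, $s\zeta=-\omega^2(\xi+\eta/k_d)$, becomes
\[
k_d(s^2+\omega^2)(s+k_d)\,\xi=k_x(\omega^2-k_ds)\,L\xi.
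\]
The left side is nonzero at $s=\omega^2/k_d$, so $\omega^2-k_ds\ne0$. Thus $L\xi=\lambda\xi$ with $\lambda\in\Lambda$, and $\lambda\ne0$ forces $s^2+\omega^2\ne0$. Dividing, we obtain
\begin{equation}\label{eq:key2}
\boxed{\frac{k_d}{k_x\lambda}=\frac1{s+k_d}-\frac s{s^2+\omega^2}.}
\end{equation}
The first fraction on the right has modulus at most $1/k_d$. The second has real part $(|s|^2+\omega^2)\re s/|s^2+\omega^2|^2\ge0$. Hence $k_d^2\re(1/\lambda)\le k_x$, that is, $k_d^2\le k_x|\lambda|^2/\re\lambda\le k_x\kappa$, contrary to \eqref{eq:c2}.

The last assertion is \eqref{eq:amgm} with $g=k_x$ and $q=\alpha_2$.

(ii) By \eqref{eq:P}, the first two terms of $\mathcal W$ have derivative
\[
e_y^\top Pe_y-\tfrac{k_x}2\|e_x\|^2+(k_de_x+e_y)^\top Pe_d.
\]
The derivative of the fourth term cancels the last summand. Adding that of the third and completing a square gives
\begin{align*}
-\dot{\mathcal W}\ge{}&\tfrac{k_x}2\|e_x+\alpha_2L^\top e_y\|^2\\
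&+\big(\alpha_2k_d-\lambda_P-\tfrac12k_x\alpha_2^2\lambda_L^2\big)\|e_y\|^2,
\end{align*}
which is positive definite in $(e_x,e_y)$ by \eqref{eq:t4}. By (i), $\mathcal W(e(0))=-\int_0^\infty\dot{\mathcal W}\,{\rm d}t\ge0$. Equality forces $e_x\equiv e_y\equiv0$, and then $e_d=\dot e_x-e_y\equiv0$.
\end{proof}

Here the mean field $(\bar x_m,\bar y_m,\bar\delta_m)=(v_\ell^\top x,v_\ell^\top\tilde y,v_\ell^\top\tilde\delta)$ approaches a harmonic oscillation.

\begin{corollary}\label{cor2}
Assume \eqref{eq:c2}, let $\omega=\sqrt{k_s\alpha_1}$, and put
\[
r(t)=\Big(\bar x_m(0)+\frac{\bar y_m(0)}{k_d}\Big)\cos\omega t+\frac{\bar\delta_m(0)}{\omega}\sin\omega t.
\]
Then $x_i-r$, $\tilde y_i$, $\tilde\delta_i-\dot r$ and $y_i+d_i-\dot r$ tend to zero exponentially for every $i$.
\end{corollary}

\begin{proof}
The mean field obeys \eqref{eq:err2} with $L$ replaced by $0$, so $\bar y_m(t)=\bar y_m(0)\exp(-k_dt)$. The signal $z=\bar x_m+\bar y_m/k_d$ satisfies $\dot z=\bar\delta_m$ and $\dot{\bar\delta}_m=-\omega^2z$, so $z=r$ and $\bar\delta_m=\dot r$. Now use Proposition~\ref{pro2}(i) and $y_i+d_i=\tilde y_i+\tilde\delta_i$.
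\end{proof}

\begin{remark}\label{rem1}
Proposition~1 of \cite{RN} asserts convergence, with Lyapunov function $\mathcal H$, for gains that are left to be chosen. Proposition~\ref{pro1} proves that statement. It also proves convergence for all the gains chosen in the original proof, where $\theta=\frac12$, and does not need \eqref{eq:t3} for this. The claim that $\mathcal H$ decreases for all those gains is false (Section~IV), because $\frac{\gamma_1}2\|e_x\|^2$ has to absorb two cross terms rather than one. This is why part (ii) takes $\theta=1$. The side condition $\sqrt{2\rho\mu/\|P\|}>\epsilon$ of \cite{RN} holds for large $\gamma_2$, but we do not need it.
\end{remark}

\begin{remark}\label{rem2}
In \cite{RN}, the factor $k_s$ is missing from the equation for $\dot e_d$, and accordingly from the last term of $\mathcal W$. For $k_s=1$, our error system and our $\mathcal W$ are exactly the ones analyzed there. For other values of $k_s$, they are the versions that correspond to the controller \eqref{eq:sys2}.
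\end{remark}

\section{Examples}

Take $N=2$, $a_{12}=a_{21}=\frac12$ and $\alpha=1$. Then $L$ is the identity on $\E$, and $P=\frac12I$. We have $\kappa=1$, and we may take $\lambda_P=\frac12$ and $\lambda_L=1$. Let $w$ be a real unit vector in $\E$.

\subsection*{Matched Disturbances}

The values $\mu=b=1$ and $(\gamma_1,\gamma_2,\gamma_3,\gamma_4)=(1,6,3,18)$ satisfy \eqref{eq:t1}--\eqref{eq:t3} with $\theta=\frac12$, as well as the side condition in Remark~\ref{rem1}. At $e=(4w,-w,-w)$ we have $\dot e=(-w,5w,-14w)$, and the four terms of $\mathcal H$ give
\[
\dot{\mathcal H}=-12+\tfrac{21}2-15+18=\tfrac32>0.
\]
So $\mathcal H$ is not a Lyapunov function for this tuning. The errors converge nevertheless, by Proposition~\ref{pro1}(i).

\subsection*{Unmatched Disturbances}

Assume \eqref{eq:t4} with $k_s\ne1$, and give the last term of $\mathcal W$ the weight $\frac12$ instead of $\frac1{2k_s}$. The derivative along \eqref{eq:err2} then gains the term $(1-k_s)(k_de_x+e_y)^\top Pe_d$ and contains no other term in $e_d$. It is therefore positive at $e=(w,0,p(1-k_s)w)$ for large $p$.

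The bound on $k_d$ in \eqref{eq:c2} cannot be lowered for this graph. If $\nu=\alpha_1/k_d$ and $k_d^2=k_x$, then $(w,-k_dw,k_dw)$ is a nonzero equilibrium of \eqref{eq:err2}. In particular, positivity of the gains alone does not ensure convergence.

\section{Conclusions}

For constant disturbances and a fixed directed graph with a spanning tree, the convergence of the two controllers of \cite{RN} follows from the scalar identities \eqref{eq:key1} and \eqref{eq:key2}. Dropping the term due to the integral action leaves the gain conditions \eqref{eq:c1} and \eqref{eq:c2}, which contain the tunings of the original proofs and give exponential convergence. The Lyapunov functions are not needed for this conclusion. With the corrections in Remarks~\ref{rem1} and~\ref{rem2}, they are verified by completing squares.

\end{document}
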